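# Conditionally Tight Approximation Guarantees for Nested Logit Pricing with Price Bounds and Price Gap Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Rayfield, Rusmevichientong and Topaloglu give a fully polynomial approximation scheme for pricing a fixed set of products under the nested logit model with price bounds, and ask which other price constraints can be handled. We study the case where differences between prices in the same nest are also bounded. Let $\gamma$ be the dissimilarity parameter of the nests and let $\rho>0$. If the new constraints allow equal prices, as quality orderings do, then we obtain a guarantee of $(1+\rho)\,\tau(\gamma)$ for an explicit function $\tau$. This function equals $27/25$ at $\gamma=1/2$, never exceeds $9/8$, and tends to one as $\gamma$ tends to zero or one. If the constraints may force prices apart, then we obtain $(1+\rho)\,\psi(\gamma)$, where $\psi(\gamma)=1+(1-\gamma)\gamma^{\gamma/(1-\gamma)}$. For every rational $\gamma\in(0,1)$, neither constant can be lowered in polynomial time, even with two nests, unless the optimal value of the densest $k$-subgraph problem can be approximated within a constant factor in polynomial time. Assuming only that P $\neq$ NP, a partial order on the prices in one nest already rules out a fully polynomial approximation scheme.

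## 1 Introduction

A firm that prices a product line usually faces two kinds of rules. Some concern one product at a time, such as a cap on the price of an entry level model. Others compare related products, such as a requirement that a better model never sell for less than a simpler one. Under the nested logit model, efficient methods are available for each kind. Rayfield et al. (2015) handle price bounds and obtain a $(1+\rho)$-approximate solution from a linear program whose size grows like $1/\rho$. Davis et al. (2017) handle quality orderings exactly when prices come from a finite set.

Since the problem separates by nests once its optimal value is known, one may expect that rules of both kinds can be combined as long as no rule involves two nests. In this paper, we show that this expectation fails under standard complexity assumptions, and we compute the size of the failure.

**Main Results and Contributions.** We add constraints $p_{ij}-p_{ik}\le\Delta_{ijk}$ to the fixed assortment problem of Rayfield et al. (2015), where $j$ and $k$ are products in the same nest $i$. In the first variant, every $\Delta_{ijk}$ is nonnegative, which covers price orders, equal price rules and maximum gaps. In the second variant, $\Delta_{ijk}$ may be negative, which also covers minimum gaps.

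Our main result is a pair of lower bounds with matching algorithms. Suppose that the optimal value of the densest $k$-subgraph problem has no polynomial time constant factor approximation. Then, for every rational dissimilarity parameter $\gamma\in(0,1)$, the infimum of the guarantees achievable in polynomial time is $\tau(\gamma)$ for the first variant and $\psi(\gamma)$ for the second. At $\gamma=1/2$, these values are $27/25$ and $5/4$. The lower bounds need only two nests, one of which has fixed prices, and the first one needs only constraints of the form $p_{ij}\le p_{ik}$. The algorithms allow any number of nests with different dissimilarity parameters.

The source of the difficulty is the price upper bounds. They can force a nest to sell a cheap product that draws customers from more profitable nests. The firm then wants to mark down just enough other products in this nest to divert sales from the cheap one, but each markdown drags further prices with it. In the first variant, a dragged price never has to fall below the price that drags it. This limits the damage and produces the constant $\tau(\gamma)$. To attain it, we use only two kinds of price vectors in each nest. One kind solves the Lagrangian subproblem that arises under the multinomial logit model. The other charges a single price, clipped to the bounds of each product.

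**Related Literature.** Li and Huh (2011) and Gallego and Wang (2014) study nested logit pricing without constraints. The closest work to ours is Rayfield et al. (2015). Their method relies on a concave knapsack problem in the preference weights, and their conclusions raise the question of other price constraints. In the formulation of Davis et al. (2017), the products share one set of prices. As we note in Section 4, a common highest price removes the difficulty studied here. Pham and Mai (2026) develop a global optimization method for price bounds and weighted price caps, with a conditional approximation scheme for a fixed number of nests. They accommodate price orders between products with equal price sensitivities, and point out that general signed constraints introduce further nonconvexity. Zhu et al. (2026) prove NP-hardness for discrete pricing under logit mixtures. We are not aware of an earlier inapproximability result for the problem in this paper.

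Several of our tools are standard. Generating candidates from a Lagrangian and combining them through a linear program follows Davis et al. (2014) and Gallego and Topaloglu (2014). The idea that a preference weight with no revenue inside a nest creates hardness appears in Davis et al. (2014), who use it for an assortment problem. We also use the minimum cut formulations of Picard (1976) and Hochbaum and Naor (1994), the monotonicity argument of Topkis (1978), and the pairwise independent sampling of Chor and Goldreich (1989).

The best approximation factor that we know of for densest $k$-subgraph is polynomial in the number of vertices (Bhaskara et al. 2010). Every constant factor is ruled out by the small set expansion hypothesis together with P $\neq$ NP (Raghavendra and Steurer 2010). It is also ruled out if 3SAT on $n$ variables has no $O(2^{n^{1-c}})$ time algorithm for any $c>0$ (Manurangsi 2026).

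**Organization.** Section 2 states the problem and defines the two constants. Section 3 constructs the candidate price vectors, and Section 4 proves their guarantee. Sections 5 and 6 prove the lower bounds for the two variants. Section 7 concludes. Appendix A evaluates the constants.

## 2 Problem Formulation

In this section, we set up the problem and introduce the constants. We index the nests by $M=\{1,\ldots,m\}$ and the products in a nest by $N=\{1,\ldots,n\}$. At price $p$, product $j$ in nest $i$ has preference weight $w_{ij}(p)=\exp(\alpha_{ij}-\beta_{ij}p)$, where $\beta_{ij}>0$. The feasible prices in nest $i$ form the set

$$P_i=\{\boldsymbol p_i:\ l_{ij}\le p_{ij}\le u_{ij}\ \ \forall j,\quad p_{ij}-p_{ik}\le\Delta_{ijk}\ \ \forall j\ne k\}.$$

We assume that $P_i$ is nonempty, $0\le l_{ij}\le u_{ij}<\infty$, and $\Delta_{ijk}\in(-\infty,\infty]$. We refer to constraints with $\Delta_{ijk}=0$ as order constraints. Let

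$$W_i(\boldsymbol p_i)=\sum_{j\in N}w_{ij}(p_{ij}),\qquad G_i(\boldsymbol p_i)=\sum_{j\in N}p_{ij}\,w_{ij}(p_{ij}),\qquad R_i(\boldsymbol p_i)=\frac{G_i(\boldsymbol p_i)}{W_i(\boldsymbol p_i)}.$$

With dissimilarity parameters $\gamma_i\in(0,1]$, the expected revenue is

$$\Pi(\boldsymbol p_1,\ldots,\boldsymbol p_m)=\frac{\sum_{i\in M}W_i(\boldsymbol p_i)^{\gamma_i-1}G_i(\boldsymbol p_i)}{1+\sum_{i\in M}W_i(\boldsymbol p_i)^{\gamma_i}}.\tag{1}$$

We write $Z^*$ for its maximum over $P_1\times\cdots\times P_m$. A method has guarantee $\theta$ if it always returns feasible prices with expected revenue at least $Z^*/\theta$. Clearing the denominator in (1) gives

$$\Pi(\boldsymbol p_1,\ldots,\boldsymbol p_m)\ge z\quad\Longleftrightarrow\quad\sum_{i\in M}W_i(\boldsymbol p_i)^{\gamma_i}\,(R_i(\boldsymbol p_i)-z)\ge z,\tag{2}$$

with equality on one side exactly when there is equality on the other.

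All finite data are rational. The size of an instance is its encoding length plus $\max_{i,j}\{|\alpha_{ij}|+\beta_{ij}u_{ij}\}$, where the second term accounts for the bits needed to write down the preference weights. Polynomial time refers to this size in both the upper and the lower bounds. We also let $\sigma=\max_{i,j}\exp(\beta_{ij}(u_{ij}-l_{ij}))$.

For $\gamma\in(0,1]$, $a>0$ and $b\in[0,1]$, define

$$\Phi(a,b)=\sup_{y\ge1}\Big\{1+\frac{a}{y^{\gamma}}-\frac by\Big\}.$$

Our two constants are

$$\tau(\gamma)=\sup_{a>0,\ b\in[0,1]}\frac{\Phi(a,b)}{\max\{1+a-b,\ \Phi(a,1)\}},\qquad\psi(\gamma)=\sup_{a>0,\ b\in[0,1]}\frac{\Phi(a,b)}{\max\{1+a-b,\ 1\}}.\tag{3}$$

The next lemma evaluates them. Its proof is in Appendix A.

**Lemma 1** (Threshold Values)**.** *We have $\tau(1)=\psi(1)=1$. For $\gamma\in(0,1)$ and $r=(1-\gamma)/\gamma$,*

$$\tau(\gamma)=\max_{s\in[0,1]}\frac{1+r\,s^r\,(1+r-rs)^{-1/r}}{1+r\,s^{r+1}},\qquad\psi(\gamma)=\Phi(1,1)=1+(1-\gamma)\,\gamma^{\gamma/(1-\gamma)}.\tag{4}$$

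*In this case, the first supremum in (3) is attained at a pair with $0<\gamma a<b<1$, and $1<\tau(\gamma)\le\min\{9/8,\gamma^{-\gamma}\}$. Also, $\Phi(a,b)$ is attained at $y=\max\{1,(b/(\gamma a))^{1/(1-\gamma)}\}$. Finally, $\tau(1/2)=27/25$.*

| $\gamma$ | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 | 1 |
|---|---|---|---|---|---|---|
| $\tau(\gamma)$ | 1.058 | 1.080 | 1.080 | 1.056 | 1.028 | 1 |
| $\psi(\gamma)$ | 1.697 | 1.472 | 1.250 | 1.105 | 1.039 | 1 |

Table 1: Rounded numerical values of the expressions in (4).

## 3 Candidate Price Vectors

In this section, we build a short list of price vectors for one nest, and we drop the index $i$. The solutions of the gap constraints are closed under the componentwise maximum $\vee$ and minimum $\wedge$. Hence the compact set $P$ has a least and a greatest element, which linear programming finds. Replacing the bounds by these elements, we assume that $\boldsymbol l,\boldsymbol u\in P$.

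### 3.1 A Finite Price Menu

Fix a rational $\delta>0$. Let $T_k$ consist of $u_k$ and the points $l_k,\ l_k+\delta/\beta_k,\ l_k+2\delta/\beta_k,\ldots$ that lie in $[l_k,u_k]$. Let $D_{jk}$ be the shortest path distance from $j$ to $k$ under the arc lengths $\Delta_{jk}$, with $D_{jj}=0$. There are no negative cycles because $P$ is nonempty. Define

$$T=\{t+D_{jk}:\ j,k\in N,\ t\in T_k,\ D_{jk}<\infty\},\qquad\hat P=P\cap T^n.$$

The menu $T$ contains each $T_k$, and $|T|=O(n^2+n^2\log\sigma/\delta)$.

**Lemma 2** (Rounding)**.** *For each $\boldsymbol p\in P$, there is $\hat{\boldsymbol p}\in\hat P$ with $W(\hat{\boldsymbol p})\le W(\boldsymbol p)$ and $G(\hat{\boldsymbol p})\ge e^{-\delta}G(\boldsymbol p)$.*

*Proof.* Let $t_k$ be the smallest element of $T_k$ with $t_k\ge p_k$, and set $\hat p_j=\min_k\{t_k+D_{jk}\}$. The triangle inequality shows that $\hat{\boldsymbol p}$ satisfies the gap constraints. Since $p_j\le p_k+D_{jk}$ for all $k$, we have
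$$p_j\le\hat p_j\le t_j\le\min\{u_j,\ p_j+\delta/\beta_j\}.$$
Thus $\hat{\boldsymbol p}\in\hat P$, no price falls, and each weight is multiplied by a factor in $[e^{-\delta},1]$. □

### 3.2 Lagrangian Candidates

For $\lambda\ge0$, let

$$L_\lambda(\boldsymbol p)=\sum_{j\in N}(p_j-\lambda)\,w_j(p_j)=G(\boldsymbol p)-\lambda W(\boldsymbol p),\qquad F(\lambda)=\max_{\boldsymbol p\in\hat P}L_\lambda(\boldsymbol p).\tag{5}$$

The function $F$ is convex and piecewise linear. We choose one maximizer for each linear piece and denote these vectors by $\boldsymbol p^1,\ldots,\boldsymbol p^K$, with $W(\boldsymbol p^1)<\cdots<W(\boldsymbol p^K)$. Then $\boldsymbol p^1$ minimizes $W$ over $\hat P$, and $\boldsymbol p^K$ maximizes $G$ over $\hat P$. Any two consecutive vectors are both optimal in (5) at some $\lambda>0$.

**Lemma 3** (Lagrangian Candidates)**.** *We have $K\le n|T|$, and $\boldsymbol p^1,\ldots,\boldsymbol p^K$ can be found by solving $O(K)$ minimum cut problems with $O(n|T|)$ nodes.*

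*Proof.* Let $\boldsymbol p$ and $\boldsymbol q$ be optimal in (5) at $\lambda$ and $\lambda'\ge\lambda$, respectively. By separability,

$$\begin{aligned}L_{\lambda'}(\boldsymbol p\vee\boldsymbol q)-L_{\lambda'}(\boldsymbol q)&=L_{\lambda'}(\boldsymbol p)-L_{\lambda'}(\boldsymbol p\wedge\boldsymbol q)\\&=L_\lambda(\boldsymbol p)-L_\lambda(\boldsymbol p\wedge\boldsymbol q)+(\lambda'-\lambda)\,(W(\boldsymbol p\wedge\boldsymbol q)-W(\boldsymbol p))\ge0.\end{aligned}$$

So (5) has a greatest maximizer, and this maximizer is nondecreasing in $\lambda$. A chain in $T^n$ has at most $n|T|$ elements, which bounds $K$.

To solve (5), let $x_{jt}\in\{0,1\}$ indicate that $p_j\ge t$, for $t\in T$. The objective is linear in these variables. The price bounds fix some of them, and consistency requires $x_{jt}\le x_{jt'}$ for $t'<t$. A gap constraint requires $x_{jt}\le x_{kt'}$, where $t'$ is the smallest element of $T$ with $t'\ge t-\Delta_{jk}$. If there is no such element, then it requires $x_{jt}=0$. This is a maximum weight closure problem, which is solved by one minimum cut (Picard 1976).

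To find all pieces, we start with the lines given by $\boldsymbol u$ and by a maximizer at $\lambda=0$, and repeatedly solve (5) where two adjacent known lines meet. This takes $O(K)$ solves (Eisner and Severance 1976). □

### 3.3 Clipped Uniform Prices

The weights of consecutive Lagrangian candidates can be far apart. In the first variant, we fill the space between them with the vectors $\boldsymbol c(t)$, $t\in T$, given by

$$c_j(t)=\min\{\max\{t,l_j\},u_j\}.$$

When all $\Delta_{jk}\ge0$, constant vectors satisfy the gap constraints. So do $\boldsymbol l$ and $\boldsymbol u$, and therefore $\boldsymbol c(t)\in\hat P$.

**Lemma 4** (Clipped Prices)**.** *Assume that all $\Delta_{jk}\ge0$, and let $\boldsymbol p$ be optimal in (5) at $\lambda>0$. For every $Y\in[W(\boldsymbol u),W(\boldsymbol p)]$, there is $t\in T$ such that*

$$Y\le W(\boldsymbol c(t))\le e^\delta\,Y\qquad\text{and}\qquad G(\boldsymbol c(t))\ge\lambda\,(W(\boldsymbol c(t))-W(\boldsymbol u)).$$

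*Proof.* Let $\bar\lambda$ be the smallest element of $T$ that is at least $\lambda$, or $\max T$ if there is none. We claim that $\boldsymbol p\ge\boldsymbol c(\bar\lambda)$. If $p_j<c_j(\bar\lambda)$, then $p_j<\bar\lambda$, and so $p_j<\lambda$ because $p_j\in T$. The function $(x-\lambda)w_j(x)$ is negative and strictly increasing for $x<\lambda$, and it is nonnegative for $x\ge\lambda$. Thus, moving from $\boldsymbol p$ to $\boldsymbol p\vee\boldsymbol c(\bar\lambda)\in\hat P$ strictly increases the term of $L_\lambda$ for every price that changes. The claim follows from the optimality of $\boldsymbol p$.

By the claim, $W(\boldsymbol c(\bar\lambda))\ge Y$. Let $t\ge\bar\lambda$ be the largest element of $T$ with $W(\boldsymbol c(t))\ge Y$. If $t=\max T$, then $\boldsymbol c(t)=\boldsymbol u$ and $W(\boldsymbol c(t))=Y$. Otherwise, moving to the next element of $T$ raises each $c_j$ by at most $\delta/\beta_j$ and takes the total weight below $Y$. In both cases, $W(\boldsymbol c(t))\le e^\delta Y$.

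Since $t\ge\bar\lambda$, any product priced below $\lambda$ in $\boldsymbol c(t)$ is at its upper bound. These products have total weight at most $W(\boldsymbol u)$, which gives the bound on $G(\boldsymbol c(t))$. □

## 4 Approximation Method

In this section, we bound the loss from using only the candidates. For a nest with all $\Delta_{jk}\ge0$, let $\mathcal C$ consist of the Lagrangian candidates and the clipped uniform prices, and let $\theta=\tau(\gamma)$. For any other nest, let $\mathcal C$ consist of the Lagrangian candidates, and let $\theta=\psi(\gamma)$. The next proposition expresses the loss in a form that can be added over the nests.

**Proposition 5** (Loss in One Nest)**.** *For every $\boldsymbol p\in\hat P$ and $z\ge0$, there is $\boldsymbol q\in\mathcal C$ with*

$$W(\boldsymbol q)^\gamma\Big(R(\boldsymbol q)-\frac{z}{e^\delta\theta}\Big)\ge W(\boldsymbol p)^\gamma\,(R(\boldsymbol p)-z).\tag{6}$$

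*Proof.* The expression $W^{\gamma-1}G-zW^\gamma$ is nondecreasing in $G$ and nonincreasing in $W$. So, if $W(\boldsymbol p)\ge W(\boldsymbol p^K)$, then $\boldsymbol q=\boldsymbol p^K$ works. Otherwise, choose $s$ with $W(\boldsymbol p^s)\le W(\boldsymbol p)\le W(\boldsymbol p^{s+1})$, and choose $\lambda>0$ at which both of these candidates are optimal in (5).

Let $V$ be the right side of (6), and set $J(\boldsymbol q)=R(\boldsymbol q)-V\,W(\boldsymbol q)^{-\gamma}$. Then $J(\boldsymbol p)=z$, and (6) is equivalent to $J(\boldsymbol q)\ge z/(e^\delta\theta)$. Writing $W_0=W(\boldsymbol p^s)$, define

$$a=-\frac{V}{\lambda W_0^\gamma},\qquad b=-\frac{F(\lambda)}{\lambda W_0},\qquad\bar y=\frac{W(\boldsymbol p^{s+1})}{W_0},\qquad h(y)=1+\frac a{y^\gamma}-\frac by.$$

We have $b=1-G(\boldsymbol p^s)/(\lambda W_0)\le1$. For every $\boldsymbol q\in\hat P$, the inequality $G(\boldsymbol q)\le F(\lambda)+\lambda W(\boldsymbol q)$ gives $J(\boldsymbol q)\le\lambda\,h(W(\boldsymbol q)/W_0)$, with equality at $\boldsymbol p^s$ and $\boldsymbol p^{s+1}$. In particular,
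$$z\le\lambda\max_{1\le y\le\bar y}h(y).$$
If this maximum is attained at an end point, then $\boldsymbol p^s$ or $\boldsymbol p^{s+1}$ works.

Suppose that it is not. Then $h'$ is positive at some point of $(1,\bar y)$ and negative at a later one. The sign of $h'(y)$ is that of $b-\gamma ay^{1-\gamma}$, so we must have $\gamma<1$, $a>0$ and $b>0$. Moreover, $h$ decreases on $[\bar y,\infty)$ to its limit of one. Therefore,

$$z\le\lambda\,\Phi(a,b),\qquad J(\boldsymbol p^s)=\lambda\,(1+a-b),\qquad J(\boldsymbol p^{s+1})=\lambda\,h(\bar y)\ge\lambda.$$

By (3), this proves the result when $\theta=\psi(\gamma)$.

When all $\Delta_{jk}\ge0$, it is enough by (3) to find $\boldsymbol q\in\mathcal C$ with $J(\boldsymbol q)\ge e^{-\delta}\lambda\,\Phi(a,1)$. Let $y_1\ge1$ attain $\Phi(a,1)$. If $y_1\ge\bar y$, then $h(\bar y)\ge h(y_1)\ge\Phi(a,1)$ because $b\le1$, and we take $\boldsymbol q=\boldsymbol p^{s+1}$.

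If $y_1<\bar y$, then we apply Lemma 4 to $\boldsymbol p^{s+1}$ with $Y=y_1W_0$. Since $W(\boldsymbol u)\le W_0$, we obtain a clipped vector $\boldsymbol q$ with $y=W(\boldsymbol q)/W_0\in[y_1,e^\delta y_1]$ and $R(\boldsymbol q)\ge\lambda(1-1/y)$. Hence

$$J(\boldsymbol q)\ge\lambda\Big(1-\frac1y+\frac a{y^\gamma}\Big)\ge\lambda\Big(1-\frac1{y_1}+e^{-\delta}\frac a{y_1^\gamma}\Big)\ge e^{-\delta}\lambda\,\Phi(a,1).\qquad\square$$

We now restore the nest index and combine the candidates through the linear program

$$\min\Big\{z:\ z\ge\sum_{i\in M}x_i,\quad x_i\ge W_i(\boldsymbol q)^{\gamma_i}(R_i(\boldsymbol q)-z)\ \ \forall\,\boldsymbol q\in\mathcal C_i,\ i\in M\Big\}.\tag{7}$$

By (2), its optimal value is the largest expected revenue over $\mathcal C_1\times\cdots\times\mathcal C_m$. We recover the corresponding prices by maximizing $W_i(\boldsymbol q)^{\gamma_i}(R_i(\boldsymbol q)-z)$ over each $\mathcal C_i$ at the optimal $z$.

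**Theorem 6** (Performance Guarantee)**.** *Let $\theta_i=\tau(\gamma_i)$ if all $\Delta_{ijk}$ in nest $i$ are nonnegative, and $\theta_i=\psi(\gamma_i)$ otherwise. For every $\rho\in(0,1]$, a guarantee of $(1+\rho)\max_i\theta_i$ can be achieved in time polynomial in the instance size and $1/\rho$. The linear program (7) has $1+m$ variables and $O(mn^3+mn^3\log\sigma/\rho)$ constraints.*

*Proof.* Let $(\hat{\boldsymbol p}_1,\ldots,\hat{\boldsymbol p}_m)$ maximize $\Pi$ over $\hat P_1\times\cdots\times\hat P_m$, with value $\hat Z$. By Lemma 2 and (1), $\hat Z\ge e^{-\delta}Z^*$. Apply Proposition 5 to each $\hat{\boldsymbol p}_i$ with $z=\hat Z$ to obtain $\boldsymbol q_i\in\mathcal C_i$. For $z'=\hat Z/(e^\delta\max_i\theta_i)$, we get

$$\sum_{i\in M}W_i(\boldsymbol q_i)^{\gamma_i}(R_i(\boldsymbol q_i)-z')\ge\sum_{i\in M}W_i(\hat{\boldsymbol p}_i)^{\gamma_i}(R_i(\hat{\boldsymbol p}_i)-\hat Z)=\hat Z\ge z'.$$

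By (2), the value of (7) is at least $z'\ge Z^*/(e^{2\delta}\max_i\theta_i)$.

It remains to address precision. After Lemma 2, we used only that each weight is positive, is nonincreasing on the menu, and changes by at most a factor of $e^\delta$ between consecutive menu prices within its bounds. Replace the weights by nonincreasing rational approximations within a factor of $e^{\pm\delta}$. The arguments then hold with $3\delta$ in place of $\delta$, and every expected revenue changes by a factor within $e^{\pm3\delta}$. Rounding the coefficients $W_i^{\gamma_i}$ in (7) to the same accuracy costs another factor of $e^{O(\delta)}$. All numbers have polynomially many bits. Taking $\delta$ to be a small constant multiple of $\rho$ and using Lemma 3 completes the proof. □

The factor $\theta$ in Proposition 5 is needed only when $V<0$. By (2), each $\hat{\boldsymbol p}_i$ maximizes $W_i^{\gamma_i}(R_i-\hat Z)$ over $\hat P_i$, and these maxima add up to $\hat Z\ge0$. So the guarantee improves to $1+\rho$ when $m=1$, or when $R_i(\boldsymbol u_i)\ge Z^*$ for all $i$. The latter holds in the first variant if all products share one upper bound. A hard instance of this variant therefore needs at least two nests and unequal upper bounds.

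## 5 Lower Bounds under Order Constraints

In this section, we show that the constant $\tau(\gamma)$ is tight. We fix a rational $\gamma\in(0,1)$ and use it in both nests. Constants hidden in $O(\cdot)$ depend only on $\gamma$.

### 5.1 From Set Systems to Pricing Problems

A set system consists of a finite ground set $X$ and a finite indexed family $\mathcal E$ of subsets of $X$. For $\mathcal A\subseteq\mathcal E$, let $\mu(\mathcal A)$ be the fraction of $X$ covered by the sets in $\mathcal A$. Given $a\in(0,1/\gamma]$, $g\in(0,1]$ and $\omega>0$, define

$$H(\mathcal A,y)=1+\frac a{y^\gamma}-\frac{1-g+g\,\mu(\mathcal A)}{y}.$$

**Lemma 7** (Embedding)**.** *For every rational $\epsilon\in(0,1/2]$, there is an instance with two nests, price bounds and order constraints in one nest such that*

$$\max_{\mathcal A}H(\mathcal A,1+\omega|\mathcal A|)-O(\epsilon)\ \le\ Z^*\ \le\ \max_{\mathcal A}\ \max_{1\le y\le1+\omega|\mathcal A|}H(\mathcal A,y)+O(\epsilon).$$

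*Its size and construction time are polynomial in $|X|$, $|\mathcal E|$, $1/\epsilon$, $|\log a|$, $|\log g|$ and $|\log\omega|$.*

*Proof.* Multiplying all weights by $\epsilon^{-1/\gamma}$ is equivalent to replacing the 1 in the denominator of (1) by $\epsilon$. We describe the instance in the latter form. Let $\beta$ be the smallest positive integer with $\omega|\mathcal E|e^{-\beta\epsilon}\le\epsilon$. The products are as follows.

| Product | Nest | Price | Weight at price $p$ |
|---|---|---|---|
| One base product | 1 | fixed at $0$ | $1$ |
| A premium product for each $x\in X$ | 1 | $[1,1/\epsilon]$ | $(g\epsilon/\lvert X\rvert)\,e^{1-\epsilon p}$ |
| A volume product for each $E\in\mathcal E$ | 1 | $[1,1/\epsilon]$ | $\omega\,e^{-\beta(p-1)}$ |
| One luxury product | 2 | fixed at $1/\epsilon$ | $(a\epsilon)^{1/\gamma}$ |

We impose $p_x\le p_E$ whenever $x\in E$. Splitting the luxury product into identical parts gives both nests the same number of products. If $W\ge1$ and $G$ refer to the first nest, then

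$$\Pi=\frac{a\,W^{-\gamma}+G/W}{1+(1+a)\,\epsilon\,W^{-\gamma}}.\tag{8}$$

We use three facts.

1. The premium products have total weight at most $3\epsilon$ at any prices.
2. Each premium product contributes at most $g/|X|$ to $G$, with equality at price $1/\epsilon$.
3. The volume products priced at $1+\epsilon$ or more have total weight at most $\epsilon$. They contribute at most $2\epsilon$ to $G$, since $pe^{-\beta p}$ decreases for $p\ge1$.

For the lower bound, fix $\mathcal A$ and let $y=1+\omega|\mathcal A|$. Charge 1 for the volume products in $\mathcal A$ and the premium products that they cover. Charge $1/\epsilon$ for the other volume and premium products. These prices are feasible, and they give
$$W\le(1+4\epsilon)\,y,\qquad G\ge y-1+g\,(1-\mu(\mathcal A)).$$
The numerator of (8) is thus at least $H(\mathcal A,y)/(1+4\epsilon)$. Since $0\le H\le1+a$, we get $\Pi\ge H(\mathcal A,y)-O(\epsilon)$.

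For the upper bound, take any feasible prices and let $\mathcal A=\{E:p_E<1+\epsilon\}$. Let $y$ be one plus the total weight of the products in $\mathcal A$, so that $1\le y\le1+\omega|\mathcal A|$ and $W\ge y$. The premium products covered by $\mathcal A$ are priced below $1+\epsilon$, so they contribute at most $5\epsilon$ to $G$. Therefore,
$$G\le(1+\epsilon)(y-1)+g\,(1-\mu(\mathcal A))+7\epsilon,$$
and (8) gives $\Pi\le ay^{-\gamma}+G/y\le H(\mathcal A,y)+7\epsilon$.

Finally, we round each $\alpha_{ij}$ to a rational number within $\epsilon$. This multiplies every expected revenue by a factor within $e^{\pm3\epsilon}$, which changes it by $O(\epsilon)$. □

### 5.2 Tightness of the Guarantee

The densest $k$-subgraph problem asks for the largest number of edges spanned by $k$ vertices of a given graph. We use the following assumption.

**Assumption DkS.** *No polynomial time algorithm approximates the optimal value of the densest $k$-subgraph problem within a constant factor.*

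The next lemma turns this assumption into a statement about covering almost nothing or almost everything.

**Lemma 8** (Coverage Gap)**.** *Fix a rational $\epsilon\in(0,1/2)$. Under Assumption DkS, no polynomial time algorithm, given a set system and an integer $\ell\ge1$, distinguishes between the following cases.*

- *Yes: Some $\mathcal A$ with $|\mathcal A|=\ell$ has $\mu(\mathcal A)\le\epsilon$.*
- *No: Every $\mathcal A$ with $|\mathcal A|\ge\epsilon\ell$ has $\mu(\mathcal A)\ge1-\epsilon$.*

*Proof.* Consider a graph on $\{1,\ldots,\nu\}$, let $2\le k\le\nu$, and let OPT be the optimal value of the densest $k$-subgraph problem. Choose a prime $Q\ge\nu/\epsilon$ of polynomial magnitude. Let $d=\lfloor\epsilon Q/k\rfloor$ and $\pi=d/Q$, so that $\epsilon/(2k)\le\pi\le\epsilon/k$. Set $X=\mathbb Z_Q^2$ and, for each vertex $v$,

$$X_v=\{(x_1,x_2)\in X:\ (x_1+vx_2)\bmod Q\in\{0,\ldots,d-1\}\}.$$

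For a uniformly random point of $X$, the events $X_v$ are pairwise independent and each has probability $\pi$. The family $\mathcal E$ has one set $X_v\cup X_{v'}$ for each edge $\{v,v'\}$.

If $\mathrm{OPT}\ge\ell$, then some $\ell$ edges touch at most $k$ vertices. Their sets cover a fraction at most $k\pi\le\epsilon$, so we are in the Yes case.

Suppose that $\mathrm{OPT}<\epsilon^5\ell/8$, and let $\mathcal A$ consist of at least $\epsilon\ell$ edges touching $s$ vertices. Then $s>k$. A random $k$-subset of these vertices contains each edge with probability at least $k^2/(2s^2)$. Hence $\epsilon\ell k^2/(2s^2)\le\mathrm{OPT}$, which gives $s>2k/\epsilon^2$. Chebyshev's inequality, applied to the number of these $s$ events that occur, yields
$$1-\mu(\mathcal A)\le\frac1{s\pi}\le\epsilon.$$
So we are in the No case.

Running a distinguishing algorithm for every $\ell$ up to the number of edges would therefore determine OPT within a factor that depends only on $\epsilon$. □

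**Theorem 9** (Threshold under Order Constraints)**.** *Fix a rational $\gamma\in(0,1)$ and a constant $\theta<\tau(\gamma)$. Under Assumption DkS, no polynomial time method has guarantee $\theta$, even for two nests with dissimilarity parameter $\gamma$, price bounds and order constraints in one nest.*

*Proof.* By Lemma 1, the first supremum in (3) is attained at a pair with $0<\gamma a<b<1$, and $\Phi(a,b)$ is attained at some $y_0>1$. Given an instance of the problem in Lemma 8, apply Lemma 7 with this $a$, with $g=1-b$, and with $\omega=(y_0-1)/\ell$.

In the Yes case, the promised family has $H(\mathcal A,y_0)\ge\Phi(a,b)-\epsilon$. Thus,

$$Z^*\ge\Phi(a,b)-O(\epsilon).\tag{9}$$

In the No case, consider any $\mathcal A$ and any $y\in[1,1+\omega|\mathcal A|]$. If $|\mathcal A|<\epsilon\ell$, then $y\le1+\epsilon y_0$, so
$$H(\mathcal A,y)\le1+a-b/y\le1+a-b+\epsilon y_0.$$
If $|\mathcal A|\ge\epsilon\ell$, then $1-g+g\mu(\mathcal A)\ge1-\epsilon$, so $H(\mathcal A,y)\le\Phi(a,1)+\epsilon$. Thus,

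$$Z^*\le\max\{1+a-b,\ \Phi(a,1)\}+O(\epsilon).\tag{10}$$

The ratio of the right sides of (9) and (10) tends to $\tau(\gamma)$ as $\epsilon\to0$. Fix $\epsilon$ so that it exceeds $\theta$. Evaluating the expected revenue of a solution with guarantee $\theta$ to a fixed accuracy then separates the two cases, which contradicts Lemma 8. □

The two terms in (10) correspond to the two candidates in the proof of Proposition 5. The firm can keep the premium revenue by marking down almost nothing, or it can give up this revenue by charging a uniform price. Doing better requires finding many volume products that together constrain few premium products.

### 5.3 Ruling Out a Fully Polynomial Scheme

A weaker conclusion holds without Assumption DkS.

**Theorem 10** (No Fully Polynomial Scheme)**.** *Fix a rational $\gamma\in(0,1)$. Unless P $=$ NP, no method achieves a guarantee of $1+\rho$ in time polynomial in the instance size and $1/\rho$, even for the class of instances in Theorem 9.*

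*Proof.* We reduce from the NP-complete problem of deciding whether a graph on $\nu$ vertices has a clique of size $k$, where $2\le k\le\nu$. Let $X$ be the vertices, let $\mathcal E$ be the edges, and put $\ell=\binom k2$.

The function $\varphi(y)=y^{-\gamma}/(\gamma2^{1-\gamma})-1/y$ has derivative $y^{-2}(1-(y/2)^{1-\gamma})$. It is therefore unimodal with its peak at 2, and $\varphi''(2)<0$. So there is a rational $\kappa\in(0,1)$, depending only on $\gamma$, such that
$$\varphi(y)\le\varphi(2)-\kappa\min\{1,(y-2)^2\}\qquad\text{for all }y\ge1.$$
Set

$$\omega=\frac1\ell,\qquad g=\frac\kappa{4\ell^2},\qquad b=1-g+\frac{gk}\nu\in[1/2,1],\qquad a=\frac b{\gamma2^{1-\gamma}}.$$

If $\mathcal A$ touches $s$ vertices, then

$$H(\mathcal A,y)=1+b\,\varphi(y)-\frac{g\,(s-k)}{\nu\,y}.$$

Let $H^*=1+b\,\varphi(2)$. The edges of a $k$-clique give $H(\mathcal A,1+\omega|\mathcal A|)=H^*$.

Suppose that there is no $k$-clique, and let $1\le y\le1+\omega|\mathcal A|$. If $|y-2|\ge1/\ell$, then $H\le H^*-\kappa/(2\ell^2)+g=H^*-g$. Otherwise, $|\mathcal A|\ge\ell$, so $s\ge k+1$. Since $y<3$, we then have $H\le H^*-g/(3\nu)$.

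Apply Lemma 7 with $\epsilon$ equal to a sufficiently small constant multiple of $g/\nu$. The instance has polynomial size, its optimal value is $O(1)$, and the bounds on this value in the two cases differ by at least $g/(6\nu)$. An inverse polynomial value of $\rho$ thus decides the clique problem. □

## 6 Lower Bound under Minimum Price Gaps

In this section, we show that the constant $\psi(\gamma)$ is also tight. A minimum gap can drag one price far below another. Marking down the wrong products then floods the nest with cheap ones, and uniform prices are no longer available as a remedy.

**Theorem 11** (Threshold under Minimum Gaps)**.** *Fix a rational $\gamma\in(0,1)$ and a constant $\theta<\psi(\gamma)$. Under Assumption DkS, no polynomial time method has guarantee $\theta$ for the second variant, even for two nests with dissimilarity parameter $\gamma$ and with every finite $\Delta_{ijk}$ equal to $-1$.*

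*Proof.* Let $y_0>1$ attain $\Phi(1,1)=\psi(\gamma)$. Given an instance of the problem in Lemma 8, set $\omega=(y_0-1)/\ell$, and let $\beta$ be the smallest positive integer with $\omega|\mathcal E|e^{-\beta\epsilon^2}\le\epsilon$. We keep the scaling, the base product and the luxury product of Lemma 7, with $a=1$, so that (8) still holds. The other products in the first nest are as follows.

| Product | Price | Weight at price $p$ |
|---|---|---|
| A discount product for each $x\in X$ | $[0,\epsilon]$ | $e^{-p/\epsilon^2}/(\sqrt\epsilon\,\lvert X\rvert)$ |
| A volume product for each $E\in\mathcal E$ | $[1,1+\epsilon]$ | $\omega\,e^{-\beta(p-1)}$ |

We impose $p_x-p_E\le-1$ whenever $x\in E$. For fixed $\epsilon$, the instance has polynomial size, and we round the parameters $\alpha_{ij}$ as before.

In the Yes case, put the products in $\mathcal A$ and the discount products that they cover at their lower bounds, and all others at their upper bounds. The covered discount products weigh at most $\sqrt\epsilon$ in total. The other discount products weigh at most $e^{-1/\epsilon}/\sqrt\epsilon\le\sqrt\epsilon$, and the other volume products weigh at most $\epsilon$. Thus $W\le y_0+3\sqrt\epsilon$ and $G\ge y_0-1$. By (8),
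$$Z^*\ge\psi(\gamma)-O(\sqrt\epsilon).$$

In the No case, take any feasible prices and let $\mathcal A=\{E:p_E<1+\epsilon^2\}$. If $|\mathcal A|<\epsilon\ell$, then the volume products weigh at most $\epsilon y_0$ in total. All other prices in the nest are at most $\epsilon$, so $G/W=O(\epsilon)$ and $\Pi\le1+O(\epsilon)$.

If $|\mathcal A|\ge\epsilon\ell$, then a fraction at least $1-\epsilon$ of the discount products are priced below $\epsilon^2$. Hence $W\ge(1-\epsilon)/(e\sqrt\epsilon)$. Since $G/W\le1+\epsilon$, (8) gives $\Pi\le1+O(\epsilon^{\gamma/2})$.

The ratio between the bounds in the Yes and No cases tends to $\psi(\gamma)$ as $\epsilon\to0$. We conclude as in Theorem 9. □

## 7 Conclusions

We studied how far the approximation scheme of Rayfield et al. (2015) extends when price differences inside a nest are constrained. For any rational $\gamma\in(0,1)$, order constraints rule out a fully polynomial scheme unless P $=$ NP. Under Assumption DkS, the threshold for polynomial time methods is $\tau(\gamma)$ when equal prices are allowed and $\psi(\gamma)$ when prices may be forced apart. The first threshold tends to one as $\gamma$ tends to zero, whereas the second tends to two.

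Our hard instances use partial orders, widely different price sensitivities, and price ranges that grow as the lower bound approaches the threshold. The lower bounds therefore do not cover a single price ladder in each nest, or prices within a fixed ratio of one another. Finding the threshold as a function of the ratio between the largest and smallest price bounds is a natural next step.

## A Appendix: Proof of Lemma 1

In this section, we evaluate the constants in (3). We always have $\Phi(a,b)\ge1+a-b$ and $\Phi(a,b)\ge\Phi(a,1)\ge1$, so $1\le\tau\le\psi$. If $\gamma=1$, then $\Phi(a,b)=\max\{1+a-b,1\}$, and both constants equal one. We assume from now on that $\gamma<1$.

### A.1 Closed Forms

The derivative of $1+ay^{-\gamma}-b/y$ has the sign of $b-\gamma ay^{1-\gamma}$, which gives the stated maximizer. If $b\le\gamma a$, then $\Phi(a,b)=1+a-b$, and both ratios in (3) equal one. We may therefore assume that $a\le1/\gamma$. If $b\ge\gamma a$, then

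$$\Phi(a,b)=1+(1-\gamma)\,a\,(\gamma a/b)^{1/r}.\tag{11}$$

Fix $a$ and a constant $C\in[1,1+a]$, and view $\Phi(a,b)/\max\{1+a-b,C\}$ as a function of $b$. For $b\ge1+a-C$, it is nonincreasing. For $b\le1+a-C$, it is nondecreasing, because its denominator decreases in $b$ while

$$\Phi(a,b)-(1+a-b)=\sup_{y\ge1}\{a\,(y^{-\gamma}-1)+b\,(1-1/y)\}$$

is nonnegative and nondecreasing in $b$. So the best choice is $b=\min\{1,1+a-C\}$.

For $\psi$, we take $C=1$. If $a\le1$, then $b=a$, and the ratio is $1+(1-\gamma)a\gamma^{1/r}$, which increases in $a$. If $a\ge1$, then $b=1$, and the ratio is $\sup_{y\ge1}\{y^{-\gamma}+(1-1/y)/a\}$, which is nonincreasing in $a$. Thus $\psi(\gamma)=\Phi(1,1)$, and (11) gives its value.

For $\tau$, write $\gamma a=s^r$ with $s\in(0,1]$, and take $C=\Phi(a,1)=1+rs^{r+1}$. Since $C\ge a$, the best choice is
$$b=1+a-C=s^r(1+r-rs)\ge\gamma a.$$
Substituting into (11) gives the ratio in (4), which we call $f(s)$.

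We have $f(0)=f(1)=1$. For small $s>0$, we have $(1+r-rs)^{-1/r}>s$, so $f(s)>1$. Hence $\tau(\gamma)>1$, and the maximum is attained at some $s\in(0,1)$. There $b>\gamma a>0$. Also $b<1$, because $b=1$ gives a ratio of one.

For $\gamma=1/2$, we have $f(s)=2/((2-s)(1+s^2))$. The denominator has derivative $(3s-1)(1-s)$, so it is smallest at $s=1/3$, where $f=27/25$.

### A.2 Upper Bounds

Let $x=s^{r+1}$. Since $(1+r-rs)^{-1/r}\le1$ and $x^{1-\gamma}$ is concave,

$$f(s)\le\frac{\gamma+(1-\gamma)\,x^{1-\gamma}}{\gamma+(1-\gamma)\,x}\le(\gamma+(1-\gamma)\,x)^{-\gamma}\le\gamma^{-\gamma}.$$

In particular, $\tau(\gamma)$ tends to one as $\gamma$ tends to zero or one.

For the bound of $9/8$, let $s\in(0,1)$ and $t=1-s$. Then

$$f(s)-1=\frac{r\,\big((1+rt)^{-1/r}-s\big)}{s^{-r}+rs}.\tag{12}$$

First, suppose that $r\le1$. Bernoulli's inequality gives $(1+rt)^{1/r}\ge1+t$, so the numerator of (12) is at most $rt^2/(1+t)$. We also have $s^{-r}\ge e\,r\log(1/s)\ge2.7\,r\,(t+t^2/2)$, so the denominator is at least $r(1+1.7t+1.35t^2)$. Using $t\le1$ and $t+t^3\ge2t^2$,

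$$(1+t)(1+1.7t+1.35t^2)=1+2.7t+3.05t^2+1.35t^3\ge8t^2.$$

Thus (12) is at most $1/8$.

Second, suppose that $r\ge1$, and put $v=rt$ and $q=2r-v>0$. Bernoulli's inequality gives $(1-v/(1+v))^{1/r}\le1-t/(1+v)$, so the numerator of (12) is at most $v^2/(1+v)$. From $\log(1/s)\ge2t/(2-t)$, we get $s^{-r}\ge e^v(1+v^2/q)$. Since $rs=(q-v)/2$, the inequality of arithmetic and geometric means shows that the denominator is at least

$$e^v-\frac v2+\sqrt2\,v\,e^{v/2}\ge1+1.9v+1.2v^2+0.3v^3.$$

Multiplying the last expression by $1+v$ and using the same inequality again gives

$$(1+0.3v^4)+(2.9v+1.5v^3)+3.1v^2\ge\big(2\sqrt{0.3}+2\sqrt{4.35}+3.1\big)\,v^2\ge8v^2.$$

Thus (12) is at most $1/8$ in this case as well. □
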